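# ITERATED MULTICLASS PROXIMAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiclass proximal support vector machine (MPSVM) replaces the quadratic program of the multiclass support vector machine (MSVM) by one weighted least-squares system. We determine how many such systems are needed to recover the MSVM itself. For a fixed number of classes, regularization parameter $\lambda$ and accuracy $\epsilon$, the answer is $(\lambda\epsilon)^{-1/5}$, up to logarithmic factors. The upper bound is attained by a deterministic algorithm, for every bounded kernel and cost matrix, and does not depend on the sample size or dimension. It improves the exponents $1/2$ of accelerated gradient methods and $1/3$ of accelerated ball-constrained Newton methods. The lower bound holds for every scheme that reweights observations according to their labels, earlier fitted values and leverages. For $n$ observations and $k$ classes, $O((kn)^{1/5}\log^3(kn))$ systems bring the optimization error below the standard bound on the sampling error.

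*Key words and phrases.* Iteratively reweighted least squares, Oracle complexity, Reproducing kernel Hilbert space.

## 1. INTRODUCTION

Suppose that a rule for assigning objects to $k$ classes is to be learned from $n$ labeled observations. The MSVM of Lee et al. (2004) treats all classes together, allows unequal misclassification costs and targets the Bayes rule. Fitting it requires a quadratic program with about $nk$ variables. Following the binary machines of Suykens and Vandewalle (1999) and Fung and Mangasarian (2001), Tang and Zhang (2004) proposed the MPSVM, which targets the same rule with a single linear system. This raises the question of how much harder the quadratic program is than the linear system. We measure the difference by the number of reweighted MPSVM systems needed to solve the MSVM.

Many algorithms work by such reweighting, including the finite Newton method (Mangasarian (2002)) and iteratively reweighted least squares (Pérez-Cruz et al. (2005)). Interior-point methods need about $\sqrt{nk}$ systems for each constant-factor gain in accuracy (Wright (1997), Ferris and Munson (2002)). The bounds for width-reduced methods also grow polynomially with the sample size (Adil et al. (2021)).

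Bounds free of the sample size and dimension are expressed through $\lambda\epsilon$. Smoothing with acceleration takes order $(\lambda\epsilon)^{-1/2}$ steps (Nesterov (2005)), and higher-order acceleration improves on this (Bullins and Peng (2019)). The best earlier bound we know is $(\lambda\epsilon)^{-1/3}$, up to logarithms. It follows by applying the ball-oracle method of Carmon et al. (2020), with restarts, to a smoothed hinge loss. See Karmarkar et al. (2026) for a recent use of regularized linear systems in parallel classification. Carmon et al. (2020) proved their exponent optimal for ball oracles. A least-squares fit is not a local query, however, so their lower bound does not apply to it.

We show that the optimal exponent for reweighted least squares is $1/5$. The algorithm combines long barrier steps (Wright (1997)) with the Bregman proximal method of multipliers (Rockafellar (1976), Eckstein (1993)). Barrier subproblems were treated by a splitting method in Lin et al. (2021). Our use of the total squared movement of proximal iterates follows Monteiro and Svaiter (2010), and the inner Newton iteration relies on Hessian stability (Karimireddy et al. (2018), Carmon et al. (2020)). The new ingredient is a choice of proximal terms for which a stage of about $N$ steps has stable Hessians on balls of radius $N^2$ times the barrier parameter. The lower bound adapts the chain constructions for gradient methods (Nesterov (2004)) so that even an exact least-squares solve advances only one link.

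Sections 2 and 3 fix the two machines and the computational model. Section 4 states the main theorems and gives the algorithm. Section 5 constructs the worst-case training set, and Section 6 gives applications. The proofs of the theorems are in the appendix.

## 2. BAYES RULE AND MULTICLASS SVM

Let $C_{yj}\in[0,1]$ be the cost of assigning class $y$ to class $j$, with $C_{yy}=0$. Write $\mathcal R(\phi)$ for the expected cost of a rule $\phi$. The Bayes rule minimizes $\tau_j(\mathbf x)=\sum_yC_{yj}\Pr(Y=y\mid\mathbf x)$ over $j$, and its cost is denoted by $\mathcal R^*$.

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. Let $\mathcal F$ consist of all $\mathbf f=(f_1,\dots,f_k)$ with $f_j=\beta_j+h_j$, $h_j\in\mathcal H_K$, $\sum_j\beta_j=0$ and $\sum_jh_j=0$. As in the proximal machine, we penalize the intercepts and put $\|\mathbf f\|^2=\sum_j(\beta_j^2+\|h_j\|^2_{\mathcal H_K})$. The MSVM minimizes

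$$\mathcal P(\mathbf f)=\frac1n\sum_{i=1}^n\sum_{j=1}^kC_{y_ij}\Big(f_j(\mathbf x_i)+\frac1{k-1}\Big)_++\frac\lambda2\|\mathbf f\|^2\tag{1}$$

and predicts $\phi_{\mathbf f}=\arg\max_jf_j$.

Let $\mathcal L(\mathbf f)$ be the population version of the first term of (1). At any $\mathbf x$, the numbers $(f_j+1/(k-1))_+$ sum to at least $k/(k-1)$, and the one belonging to the predicted class is at least $1/(k-1)$. Weighting them by $\tau_j$ gives

$$\mathcal R(\phi_{\mathbf f})-\mathcal R^*\le(k-1)\Big[\mathcal L(\mathbf f)-\frac k{k-1}\mathcal R^*\Big].\tag{2}$$

For the same reason, the training cost of $\phi_{\mathbf f}$ is at most $(k-1)\mathcal P(\mathbf f)$.

## 3. PROXIMAL SYSTEMS

A *proximal system* is the problem

$$\min_{\mathbf f\in\mathcal F}\ \frac1n\sum_{i=1}^n(\mathbf z_i-\mathbf f(\mathbf x_i))'W_i(\mathbf z_i-\mathbf f(\mathbf x_i))+\lambda'\|\mathbf f\|^2,\tag{3}$$

with nonnegative diagonal weights $W_i$, targets $\mathbf z_i\in\mathbb R^k$ and $\lambda'>0$. We call its solution a *fit*. The MPSVM takes $W_i=\operatorname{diag}(C_{y_i1},\dots,C_{y_ik})$, and its target is the class code $\mathbf y_i$, with entry $1$ at the true class and $-1/(k-1)$ elsewhere. The solution formulas of Tang and Zhang (2004) apply to any such weights and targets.

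A *reweighting scheme* proceeds in rounds and may solve any finite number of systems in each round. The *record* of observation $i$ consists of its label and, for every system already solved, its fitted vector $\mathbf f(\mathbf x_i)$ and its leverage matrix $E_iH^{-1}E_i^*$. Here $E_i$ is evaluation at $\mathbf x_i$ and $H$ is the Hessian of (3). We impose one condition:

*Observations with equal records receive equal weights and targets in each system of the next round.*

The rule that converts records into weights and targets may be discontinuous or random, and may depend on the whole training set. The usual Newton, interior-point and splitting methods satisfy the condition when started symmetrically. Our lower bounds also allow arbitrary positive semidefinite $W_i$. Throughout, we count systems and assume exact real arithmetic, including the solution of scalar equations.

## 4. ITERATED MULTICLASS PSVM

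### 4.1. The formulation and theoretical properties

**Theorem 1.** *Let $0<\lambda\le1$, $0<\epsilon\le1$ and $Q=2k^2/(\lambda\epsilon)$. For every training set, kernel and cost matrix as in Section 2, Algorithm 2 returns $\hat{\mathbf f}\in\mathcal F$ with*

$$\mathcal P(\hat{\mathbf f})\le\min\mathcal P+\epsilon$$

*after solving $O(Q^{1/5}\log^3Q)$ proximal systems. The implied constant is absolute. The algorithm is a reweighting scheme, and $\hat{\mathbf f}$ is a linear combination of its fits.*

**Theorem 2.** *Let $k\ge2$, $C_{yj}=1$ for $j\ne y$, $0<\lambda\le1/(8k)$ and $T\ge1$. The following hold with the linear kernel on the unit ball.*

*(a) There is a training set of size $O(kT^3)$ on which every linear combination $\mathbf f$ of the fits of any $T$-round reweighting scheme satisfies*

$$\mathcal P(\mathbf f)-\min\mathcal P\ge\frac1{4+2^{24}k\lambda T^5}.$$

*Hence guaranteeing accuracy $\epsilon\le1/8$ requires $T\ge(k\lambda\epsilon)^{-1/5}/32$.*

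*(b) For every integer $m>2T$ there is a training set on which the MSVM has error rate at most $650k^2\lambda m^5$, while every classifier that is a function of the values of the fits of a $T$-round scheme has error rate at least $(1-2T/m)(1-1/k)$.*

For fixed $k$, Theorems 1 and 2(a) match in both $\lambda$ and $\epsilon$, up to the logarithmic factor. We do not determine the sharp dependence on $k$. Part (b) shows that the obstruction also affects classification. As $\lambda\to0$, a scheme with $o(\lambda^{-1/5})$ rounds can be asymptotically no better than guessing on data that the MSVM classifies almost perfectly.

On large random samples, the condition on records can be dropped if the systems are solved only to a fixed precision.

**Theorem 3.** *Fix $k$, $m>2T$, $B\ge1$ and $\delta>0$. Draw $n$ observations independently and uniformly from the set in Theorem 2(b). Consider any randomized procedure that sees only the labels and the fitted values returned to it. Suppose it submits at most $B$ systems in $T$ rounds, with $\|W_i\|,\|\mathbf z_i\|,1/\lambda'\le B$. Then there is a solver with the following two properties.*

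*(i) With probability tending to one as $n\to\infty$, all its answers are within $\delta$ of the exact fits in norm.*

*(ii) Every classifier that is a function of the values of its answers has population error at least $(1-2T/m)(1-1/k)$.*

### 4.2. Computation algorithms

We first write (1) in scalar form. Give each pair $(i,j)$ the mass $C_{y_ij}/(nk)$, discard pairs of mass zero, and let $\mathsf E$ denote summation against these masses. The total mass is at most one. Put $w=\sqrt2\,\mathbf f$ and define $a_{ij}\in\mathcal F$ by $\langle a_{ij},w\rangle=-f_j(\mathbf x_i)$. Then $\mathcal P=kP$, where

$$P(w)=\mathsf E\,r(w)_++\frac{\lambda_0}2\|w\|^2,\qquad r(w)=c-\langle a,w\rangle,\tag{4}$$

with $c=1/(k-1)$ and $\lambda_0=\lambda/(2k)$. We need accuracy $\epsilon_0=\epsilon/k$, so $Q=1/(\lambda_0\epsilon_0)$. From now on we use only

$$\mathsf E1\le1,\qquad\|a\|\le1,\qquad|c|\le1/\lambda_0.\tag{5}$$

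We work in the span of the vectors $a$ and suppress the index $(i,j)$.

The first algorithm is an inner solver. It applies to a twice continuously differentiable $J$ satisfying, for some $\nu,\rho>0$ and $\kappa\ge1$,

$$\nu I\preceq\nabla^2J\preceq\kappa\nu I,\qquad\nabla^2J(w)\preceq8\nabla^2J(w')\quad\text{whenever }\|w-w'\|\le\rho.\tag{6}$$

Given a starting point $w^0$, let $J_\gamma(w)=J(w)+\frac{\gamma-\nu}2\|w-w^0\|^2$ for $\gamma\ge\nu$. To *refine* $w$ means to fix $H=\nabla^2J_\gamma(w)$ at the current point and repeat the step $w\leftarrow w-\frac18H^{-1}\nabla J_\gamma(w)$.

**ALGORITHM 1** (starting point $w^0$, tolerance $\zeta$).

1. Set $w=w^0$ and $\gamma=\max\{\nu,\,8\|\nabla J(w^0)\|/\rho\}$.
2. While $\gamma>\nu$, put $\eta=\rho/(\rho+8\|w-w^0\|)$, replace $\gamma$ by $\max\{\nu,\gamma/(1+\eta)\}$, and refine until $\|\nabla J_\gamma(w)\|\le\gamma\rho/8$.
3. Refine until $\|\nabla J(w)\|\le\zeta$, and return $w$.

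The main algorithm maintains $w$ and, for each pair, positive slacks $u,v$ with $r(w)=v-u$. Stage $s=0,1,\dots$ uses the parameters

$$\mu=\frac{2^{-s}}{\lambda_0},\quad L=2s+3,\quad N=\lceil2^{s/5}\rceil,\quad S=32NL,\quad\rho=N^2\mu,\quad M=L\rho,\quad\nu=\frac{S\lambda_0}8.\tag{7}$$

From the slacks at the start of the stage, define for each pair a number $\theta$ and a convex function $\psi$, and then a function $\Psi$, by

$$\theta=N(u+v),\qquad\psi'(r)=\frac M\theta\arctan\frac rM,\qquad\Psi(w)=\mathsf E\,\psi(r(w))+\frac\nu2\|w\|^2.$$

The stage starts from $w_0=w$ and $\ell_0=\ln(v/u)$. At step $t$, let $\ell(r)$ be the unique solution of

$$\theta(\ell-\ell_{t-1})+2\mu\sinh\ell=r.\tag{8}$$

Let $g_t$ be an antiderivative of $r\mapsto1/(1+e^{-\ell(r)})$. This is a smoothed hinge. Set

$$J^{(t)}(w)=\mathsf E\,g_t(r(w))+\frac{\lambda_0}2\|w\|^2+\Psi(w)-\langle\nabla\Psi(w_{t-1}),w\rangle.\tag{9}$$

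**ALGORITHM 2.** Start from $w=0$, $u=1/\lambda_0+(-c)_+$ and $v=1/\lambda_0+c_+$. For $s=0,\dots,\lceil\log_2(32Q)\rceil-1$, perform the following steps.

1. For $t=1,\dots,S$, apply Algorithm 1 to $J^{(t)}$, starting at $w_{t-1}$ with $\zeta=\sqrt{\lambda_0\mu}$. Call the result $w_t$, and put
$$\ell_t=\ell(r(w_t)),\qquad u_t=\mu(1+e^{-\ell_t}),\qquad v_t=\mu(1+e^{\ell_t}).$$
2. Let $(\bar w,\bar u,\bar v)$ be the average of $(w_t,u_t,v_t)$ over $t=1,\dots,S$, and let $\xi=r(\bar w)-\bar v+\bar u$. For each pair, put $(\tilde u,\tilde v)=(\bar u-\xi,\bar v)$ if $u\ge v$, and $(\tilde u,\tilde v)=(\bar u,\bar v+\xi)$ otherwise.
3. Replace $(w,u,v)$ by $\frac78(\bar w,\tilde u,\tilde v)+\frac18(w,u,v)$.

Return $\hat{\mathbf f}=w/\sqrt2$.

The exponent arises from a balance. Ignoring logarithms, a stage has $N$ steps whose squared lengths sum to $O(\mu/\lambda_0)$, so their total length is $O(\sqrt{N\mu/\lambda_0})$. Algorithm 1 covers a distance $\rho=N^2\mu$ with a few systems. The stage therefore costs about $N+N^{-3/2}(\lambda_0\mu)^{-1/2}$ systems, which is smallest when $N$ has order $(\lambda_0\mu)^{-1/5}$.

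## 5. A WORST-CASE EXAMPLE

Fix $m$ and put $p=4m+1$. We describe one class first. It has $m$ layers, each with $p^2$ ordinary points and one special point. There are chain features $\chi_0,\dots,\chi_m$. On layer $l$, only $\chi_{l-1}$ and $\chi_l$ are nonzero, with the following values divided by $D=2p\sqrt{p^2+1}$.

| | $\chi_{l-1}$ | $\chi_l$ |
|---|---|---|
| each ordinary point | $p-1$ | $-(p+1)$ |
| the special point | $p(p-1)$ | $p(p+1)$ |

Each layer also has its own padding features, which vanish except on its ordinary points. At its $i$th ordinary point they equal

$$\frac{\sqrt2}p\cos\frac{2\pi iq}{p^2},\qquad\frac{\sqrt2}p\sin\frac{2\pi iq}{p^2},\qquad q=1,\dots,\frac{p^2-1}4.$$

The padding prevents leverages from revealing the special points. Direct calculation gives three properties.

**(A)** Within each layer, any two distinct features are orthogonal. Every point has squared norm $1/2$.

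**(B)** Each padding feature, and each $\chi_l$ with $1\le l<m$, has sum zero and sum of squares one over the class. For $\chi_l$, the sums over layers $l$ and $l+1$ are $-p(p^2-1)/D$ and $p(p^2-1)/D$.

**(C)** The function $\sigma=\frac D2\sum_{l=0}^m(1-l/m)\chi_l$ is at least one at every point, and its coefficient vector has squared norm at most $650m^5$. Indeed, at an ordinary point of layer $l$ it equals $(p-1)/(2m)-(1-l/m)\ge1$. At a special point it is at least $p(p-1)/(2m)$. Its squared norm is at most $mp^2(p^2+1)$, and $p\le5m$.

The training set consists of $k$ copies of this configuration, one for each class, on disjoint sets of coordinates. Each class has one further feature, equal to $b$ on that class and zero elsewhere, where $b^2\le1/2$. All points then lie in the unit ball. Let $I_t$ be the set of points, from all classes, in layers $t+1,\dots,m-t$.

## 6. APPLICATIONS

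### 6.1. Statistical accuracy

The loss in (1) is $\sqrt{2k}$-Lipschitz in $\mathbf f$. The stability argument of Bousquet and Elisseeff (2002) therefore bounds the expected excess of the exact MSVM, in the regularized population objective, by $4k/(\lambda n)$. Suppose $k/n\le\lambda\le1$ and take $\epsilon=k/(\lambda n)$. Then $Q=2kn$, so Theorem 1 reaches this accuracy with

$$O\big((kn)^{1/5}\log^3(kn)\big)$$

proximal systems, whatever the value of $\lambda$ in that range.

The resulting classifier implements the Bayes rule asymptotically. Since $\mathcal P(0)\le1$, we have $\|\hat{\mathbf f}\|\le2/\sqrt\lambda$. Symmetrization and contraction (Bartlett and Mendelson (2002)), applied to each component, bound the expected supremum of population minus empirical hinge loss on this ball by $6k/\sqrt{\lambda n}$. By (2),

$$E\,\mathcal R(\phi_{\hat{\mathbf f}})-\mathcal R^*\le(k-1)\Big[\inf_{\mathbf f\in\mathcal F}\Big\{\mathcal L(\mathbf f)+\frac\lambda2\|\mathbf f\|^2\Big\}-\frac k{k-1}\mathcal R^*+\frac{7k}{\sqrt{\lambda n}}\Big].$$

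The class code of the Bayes rule has hinge risk $k\mathcal R^*/(k-1)$. Hence the bound tends to zero if $\mathcal H_K$ is dense in $L_1$ of the input distribution, $\lambda\to0$ and $\lambda n\to\infty$.

### 6.2. Other losses

Algorithm 2 applies to every problem (4) satisfying (5), and $c$ may vary between terms. This includes regularized quantile regression and support vector regression with bounded responses.

It also includes logistic regression, because $\ln(1+e^{-z})=E(c-z)_+$ for a standard logistic variable $c$. Truncating $c$ at $\pm\ln(4/\epsilon)$ and rounding it to a fine grid changes this loss uniformly by at most $\epsilon$. Terms with the same $a$ merge in each linear system. Thus, when $\lambda\ln(4/\epsilon)\le1$, binary kernel logistic regression is solved to accuracy $3\epsilon$ with $(\lambda\epsilon)^{-1/5}$ weighted ridge regressions, up to logarithms.

## APPENDIX

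**Lemma 4.** *Let $J$ satisfy (6), and let its minimizer be at distance $d$ from $w^0$. Algorithm 1 stops after*

$$O\big((1+d/\rho)\log^2(2+\kappa+d/\rho+\nu\rho/\zeta)\big)$$

*linear solves.*

**Proof.** The function $J_\gamma$ satisfies (6) with $\gamma$ in place of $\nu$. Suppose a refinement starts at $z$ with $\|\nabla J_\gamma(z)\|\le\gamma\rho/4$. By strong convexity, the set $\{J_\gamma\le J_\gamma(z)\}$ lies within $\rho/2$ of $z$. Within $\rho$ of $z$ we have $H/8\preceq\nabla^2J_\gamma\preceq8H$.

Consider a step from a point of this sublevel set, with gradient $G$. While the segment of the step remains within $\rho$ of $z$, the function stays below its starting value. By continuity, the whole segment stays in the sublevel set. The step therefore decreases $J_\gamma$ by at least $\langle G,H^{-1}G\rangle/16$, whereas the gap to the minimum is at most $4\langle G,H^{-1}G\rangle$. So the gap contracts by the factor $63/64$. The gap lies between $\|G\|^2/(2\kappa\gamma)$ and $\|G\|^2/(2\gamma)$. Thus $O(\log(\kappa q))$ steps reduce the gradient norm by any factor $q\ge2$.

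Each pass of step 2 begins with $\|\nabla J_\gamma(w)\|\le\gamma\rho/8$. If $\gamma'$ is the new parameter, then

$$\|\nabla J_{\gamma'}(w)\|\le\gamma'\big[(1+\eta)\rho/8+\eta\|w-w^0\|\big]=\gamma'\rho/4,$$

so the preceding analysis applies. The minimizer of $J_\gamma$ is within $d$ of $w^0$, so $\|w-w^0\|\le d+\rho/8$ and $\eta\ge1/(2+8d/\rho)$. Initially $\gamma\le\nu(1+8\kappa d/\rho)$. There are therefore $O((1+d/\rho)\log(2+\kappa d/\rho))$ passes, each with $O(\log2\kappa)$ solves. Step 3 takes $O(\log(2+\kappa+\nu\rho/\zeta))$ more. ∎

**Lemma 5.** *If $u,v\ge\mu$ at the start of stage $s$ and $|\ell_{t-1}|\le L$, then $J^{(t)}$ satisfies (6) with the parameters (7) and $\kappa=2^s+2$.*

**Proof.** We have $\theta\ge2\mu$ and

$$\nabla^2J^{(t)}=\mathsf E\big[(g_t''+\psi'')\,a\otimes a\big]+(\lambda_0+\nu)I,$$

$$g_t''=\frac1{(2+2\cosh\ell)(\theta+2\mu\cosh\ell)},\qquad\psi''=\frac1{\theta(1+r^2/M^2)}.$$

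Since $g_t''+\psi''\le5/(4\theta)\le2^s\lambda_0$ and $\lambda_0\le\nu$, the first part of (6) holds. Since $\|a\|\le1$, it remains to show that $g_t''+\psi''$ changes by a factor of at most $8$ when $r$ changes by at most $\rho$. The factor for $\psi''$ is at most $e^{\rho/M}\le e^{1/3}$.

Suppose $\theta\ge\rho$. We have $|d\ln g_t''/d\ell|\le2$ and $0<d\ell/dr\le1/\theta$. So the factor for $g_t''$ is at most $e^2<8$.

Suppose $\theta<\rho$. By (8), $r^2\le2\theta^2(|\ell|+L)^2+8\mu^2\cosh^2\ell$. By the Cauchy–Schwarz inequality, $(|\ell|+L)^2\le(1+\ell^2/2)(L^2+2)\le(L^2+2)\cosh\ell$. Also $g_t''$ is at most each of $1/(2\theta\cosh\ell)$ and $1/(4\mu\cosh^2\ell)$. Hence

$$r^2g_t''\le\theta(L^2+2)+2\mu\le2\theta L^2,\qquad\Big(1+\frac{r^2}{M^2}\Big)g_t''\le\frac1{4\theta}+\frac{2\theta}{\rho^2}\le\frac3\theta.$$

Thus $\psi''\le g_t''+\psi''\le4\psi''$ everywhere, and the factor is at most $4e^{1/3}<8$. ∎

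**Proof of Theorem 1.** Let $w^*$ minimize $P$. Put $r^*=r(w^*)$, $u^*=(-r^*)_+$ and $v^*=(r^*)_+$. The optimality conditions provide multipliers $\alpha^*\in[0,1]$ with

$$\lambda_0w^*=\mathsf E\,\alpha^*a,\qquad\alpha^*u^*=(1-\alpha^*)v^*=0.\tag{10}$$

In particular, $\|w^*\|\le1/\lambda_0$. Define the nonnegative convex function

$$V_\mu(w,u,v)=\frac{\lambda_0}2\|w-w^*\|^2+\mathsf E\big[\alpha^*u+(1-\alpha^*)v\big]+\mu\,\mathsf E\Big[\frac{u^*}u+\frac{v^*}v\Big].$$

If $r=r(w)=v-u$ with $u,v>0$, then (10) gives

$$P(w)-P(w^*)=\frac{\lambda_0}2\|w-w^*\|^2+\mathsf E\big[\alpha^*(-r)_++(1-\alpha^*)r_+\big]\le V_\mu(w,u,v).\tag{11}$$

We prove by induction that, at the start of every stage,

$$r(w)=v-u,\qquad\mu\le u,v\le\mu e^L,\qquad V_\mu(w,u,v)\le32\mu.\tag{12}$$

For $s=0$ we have $\mu\le u,v\le2\mu$ and $|r^*|\le2\mu$. So $V_\mu\le\mu/2+2\mu+2\mu$, and (12) holds. Now assume (12) at stage $s$.

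*Step 1: the initial distance.* Put $\alpha_t=1/(1+e^{-\ell_t})$. Let $D_\Psi(w,w')=\Psi(w)-\Psi(w')-\langle\nabla\Psi(w'),w-w'\rangle$, and let $\mathrm{KL}$ be the Bernoulli relative entropy. Define

$$\Delta_t=D_\Psi(w^*,w_t)+\mathsf E\,\theta\,\mathrm{KL}(\alpha^*\|\alpha_t).$$

We bound the three parts of $\Delta_0$. Its Euclidean part equals $\frac S8\cdot\frac{\lambda_0}2\|w_0-w^*\|^2$.

The range of $\psi'$ has length $\pi M/\theta=\pi NL\mu/(u+v)$, and $|r(w_0)|\le u+v$. So the contribution of $\psi$ for each pair is at most

$$\frac{\pi NL\mu}{u+v}\,|r^*-r(w_0)|\le\frac{S\mu}8\Big(\frac{u^*}u+\frac{v^*}v+1\Big).$$

Finally, $\alpha_0=v/(u+v)$, so $\mathrm{KL}(\alpha^*\|\alpha_0)\le\alpha^*\ln(1+u/v)+(1-\alpha^*)\ln(1+v/u)$. By (12), $(u+v)\ln(1+u/v)\le(L+1)u+u$, and likewise with $u$ and $v$ exchanged. Therefore

$$\theta\,\mathrm{KL}(\alpha^*\|\alpha_0)\le N(L+2)\big[\alpha^*u+(1-\alpha^*)v\big]\le\frac S8\big[\alpha^*u+(1-\alpha^*)v\big].$$

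Adding the three bounds gives

$$\Delta_0\le\frac S8\big(V_\mu(w,u,v)+\mu\big)\le\frac{33}8S\mu.\tag{13}$$

*Step 2: one proximal step.* Let $G_t=\nabla J^{(t)}(w_t)$ and $r_t=r(w_t)$. By (9) and (10),

$$G_t=-\mathsf E(\alpha_t-\alpha^*)a+\lambda_0(w_t-w^*)+\nabla\Psi(w_t)-\nabla\Psi(w_{t-1}).$$

Take the inner product with $w_t-w^*$ and use the three-point identity for Bregman divergences:

$$\begin{aligned}\langle G_t,w_t-w^*\rangle={}&\mathsf E(\alpha_t-\alpha^*)(r_t-r^*)+\lambda_0\|w_t-w^*\|^2\\&+D_\Psi(w^*,w_t)+D_\Psi(w_t,w_{t-1})-D_\Psi(w^*,w_{t-1}).\end{aligned}\tag{14}$$

Equation (8) says that

$$r_t=v_t-u_t+\theta(\ell_t-\ell_{t-1}).\tag{15}$$

Since $\alpha_tu_t=(1-\alpha_t)v_t=\mu$, (10) yields

$$(\alpha_t-\alpha^*)(v_t-u_t-r^*)=\alpha^*u_t+(1-\alpha^*)v_t+\mu\Big(\frac{u^*}{u_t}+\frac{v^*}{v_t}\Big)-2\mu.$$

The three-point identity for relative entropy yields

$$(\alpha_t-\alpha^*)(\ell_t-\ell_{t-1})\ge\mathrm{KL}(\alpha^*\|\alpha_t)-\mathrm{KL}(\alpha^*\|\alpha_{t-1}).$$

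Because $\|G_t\|^2\le\lambda_0\mu$, the left side of (14) is at most $\frac{\lambda_0}2\|w_t-w^*\|^2+\mu/2$. Substituting these relations in (14), we obtain

$$V_\mu(w_t,u_t,v_t)+\frac\nu2\|w_t-w_{t-1}\|^2+\Delta_t\le\Delta_{t-1}+\frac52\mu.$$

Summing and using (13) shows that, for every $t\le S$,

$$\sum_{q=1}^t\Big[V_\mu(w_q,u_q,v_q)+\frac\nu2\|w_q-w_{q-1}\|^2\Big]+\Delta_t\le7S\mu.\tag{16}$$

*Step 3: the multipliers.* Since $\Delta_t\ge\frac\nu2\|w_t-w^*\|^2$, (16) gives $\|w_t-w^*\|^2\le112\mu/\lambda_0$. Hence

$$|r_t|\le\frac{2+\sqrt{112}}{\lambda_0}\le13\cdot2^s\mu<2\mu\sinh L.$$

By (8), $|\ell_{t-1}|\le L$ now implies $|\ell_t|\le L$. As $|\ell_0|\le L$ by (12), this holds throughout the stage. In particular, Lemma 5 applies at each successive call of Algorithm 1.

*Step 4: the next stage.* By (16) and convexity, $V_\mu(\bar w,\bar u,\bar v)\le7\mu$. Averaging (15) gives

$$|\xi|=\frac{\theta|\ell_S-\ell_0|}S\le\frac{u+v}{16}\le\frac{\max(u,v)}8.$$

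Thus $|\tilde u-\bar u|\le u/8$ and $|\tilde v-\bar v|\le v/8$. The new state $(w^+,u^+,v^+)$ satisfies $r(w^+)=v^+-u^+$ and

$$\tfrac78\bar u\le u^+\le\tfrac78\bar u+\tfrac14u,\qquad\tfrac78\bar v\le v^+\le\tfrac78\bar v+\tfrac14v.$$

Since $\mu\le\bar u,\bar v\le2\mu e^L$, both new slacks lie in $[\mu/2,(\mu/2)e^{L+2}]$. Comparing the three terms of $V_\mu$ separately gives

$$V_{\mu/2}(w^+,u^+,v^+)\le\tfrac87V_\mu(\bar w,\bar u,\bar v)+\tfrac14V_\mu(w,u,v)\le16\mu.$$

This is (12) for stage $s+1$. After the last stage, (11) and (12) give $P(w)-P(w^*)\le\epsilon_0$.

*Step 5: the number of solves.* Let $d_t$ be the distance from $w_{t-1}$ to the minimizer of $J^{(t)}$. Then $d_t\le\|w_t-w_{t-1}\|+\zeta/\nu$. By (16) and the Cauchy–Schwarz inequality,

$$\sum_{t=1}^S\frac{d_t}\rho\le\big(\sqrt{112S}+8\big)\frac{\sqrt{\mu/\lambda_0}}{N^2\mu}=\big(\sqrt{112S}+8\big)\frac{2^{s/2}}{N^2}=O(S),$$

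because $2^{s/2}\le N^{5/2}$. The logarithm in Lemma 4 is $O(L)$, since $\kappa=2^s+2$ and $\nu\rho/\zeta\le4N^3L$. Stage $s$ therefore uses $O(SL^2)=O(2^{s/5}(s+1)^3)$ solves. The sum over the stages is $O(Q^{1/5}\log^3Q)$.

*Step 6: each solve is a proximal system.* Suppose the iterates so far have the form $\mathsf E[\pi a]$, where $\pi_{ij}$ is determined by $j$ and the record of observation $i$. This is true of $w=0$. Then every gradient has the same form, and the next linear system is

$$\big(\mathsf E[\omega\,a\otimes a]+\gamma'I\big)z=\mathsf E[\pi a],$$

where $\gamma'>0$, and $\omega=g_t''+\psi''>0$ and $\pi$ are determined by the records. Its solution minimizes $\mathsf E\,\omega(\pi/\omega-\langle a,z\rangle)^2+\gamma'\|z\|^2$. So $z/\sqrt2$ solves (3) with diagonal weights $C_{y_ij}\omega_{ij}/k$, targets $-\pi_{ij}/\omega_{ij}$ and $\lambda'=2\gamma'$. Moreover, $z=\mathsf E[(\pi-\omega\langle a,z\rangle)a]/\gamma'$ again has the required form. Hence the algorithm is a reweighting scheme, and its output is a linear combination of fits. ∎

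**Proof of Theorem 2.** Use the training set of Section 5. We claim that, after $t$ rounds, points of $I_t$ with the same label have equal records. We also claim that each fit has the following form at the points of $I_t$ in class $y$:

$$\mathbf f(\mathbf x)=\boldsymbol\beta+b\,\mathbf d_y.\tag{17}$$

Here $\boldsymbol\beta$ is the intercept and $\mathbf d_y$ is the coefficient vector of the constant feature of class $y$. Both claims are trivial for $t=0$.

Assume them after round $t$, and consider a system in round $t+1$. On the points of $I_t$ in class $y$, it has a common weight matrix $W_y$ and a common target. Call a feature *interior* if it is some $\chi_l$ with $t+1\le l\le m-t-1$, or a padding feature of a layer in $I_t$.

Weights and targets are constant on the support of an interior feature. By (A) and (B), that feature is orthogonal there to the constants and to every other feature. Its coefficient vector $\mathbf d$ therefore enters (3) only through the term

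$$\mathbf d'(W_y/n+\lambda'I)\mathbf d,$$

and so $\mathbf d=0$. On $I_{t+1}$, every nonzero chain or padding feature is interior. This proves (17) there.

The same decomposition makes the Hessian block diagonal, with identical blocks for all interior features of a class. At a point of $I_{t+1}$, these features have total squared value $1/2$. The other nonzero features, including the intercept, depend only on the label. The leverage matrix thus depends only on the label as well, which completes the induction.

*(a)* Take $m=4T$ and $b^2=2\lambda k^2/(k-1)\le1/2$. Then $I_T$ contains half of each class. A linear combination of fits has the form (17) on $I_T$.

Let $t_y$ be the $y$th entry of $b\,\mathbf d_y$. The entries of $\mathbf d_y$ sum to zero, so $\frac\lambda2\|\mathbf d_y\|^2\ge t_y^2/(4k)$. The loss at a point of class $y$ is at least $1-f_y$, and $\sum_y\beta_y=0$. Hence

$$\mathcal P(\mathbf f)\ge\frac1k\sum_{y=1}^k\Big(\frac{1-t_y}2+\frac{t_y^2}4\Big)\ge\frac14.$$

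For $0\le\delta\le1$, consider the linear function that equals $(1-\delta+\delta\sigma)\mathbf y$ on class $y$, where $\mathbf y$ is the class code. By (C), its hinge loss is zero. Its penalty is at most $(1-\delta)^2/4+A\delta^2$, where $A=650k\lambda m^5$. Taking $\delta=1/(1+4A)$ gives

$$\min\mathcal P\le\frac14-\frac1{4+16A}.$$

Since $16A\le2^{24}k\lambda T^5$, the first assertion follows. For $\epsilon\le1/8$, accuracy $\epsilon$ then forces $2^{24}k\lambda T^5\ge1/(2\epsilon)$.

*(b)* Take $b=0$. The function that equals $\sigma\mathbf y$ on each class shows that $\min\mathcal P\le650k\lambda m^5$. This bounds the training error of the MSVM, by Section 2. By (17), every fit is constant on all of $I_T$, so any classifier based on the fitted values is constant there. This set contains the fraction $1-2T/m$ of each class. ∎

**Proof of Theorem 3.** Before round $t+1$, condition on the randomness of the procedure, on all labels, and on the indices and features of the observations outside $I_t$. The remaining observations are conditionally independent, each uniform on the points of its class in $I_t$.

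Assume inductively that this information determines all fitted values returned so far. It then determines the systems submitted in round $t+1$. For each of them, let the solver return the minimizer of the conditional expectation of (3).

In this expectation, each remaining observation is spread evenly over its class in $I_t$. By (A) and (B), the interior coefficients separate and vanish, as in the preceding proof. Since $b=0$, the answer is constant on $I_{t+1}$. Its fitted values are therefore determined once the observations outside $I_{t+1}$ are known. This completes the induction. All answers are constant on $I_T$, which proves (ii).

For (i), the objective (3) is a quadratic in a fixed number of variables. Its random coefficients are averages of bounded, conditionally independent terms. Hoeffding's inequality shows that they differ from their conditional expectations by $O_P(n^{-1/2})$, uniformly over the procedure. Both quadratics have Hessian at least $(2/B)I$ and bounded linear terms, so their minimizers also differ by $O_P(n^{-1/2})$. A union bound over at most $B$ systems finishes the proof. ∎

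## REFERENCES

ADIL, D., BULLINS, B. and SACHDEVA, S. (2021). Unifying width-reduced methods for quasi-self-concordant optimization. arXiv:2107.02432.

BARTLETT, P. L. and MENDELSON, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* **3** 463–482.

BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *Journal of Machine Learning Research* **2** 499–526.

BULLINS, B. and PENG, R. (2019). Higher-order accelerated methods for faster non-smooth optimization. arXiv:1906.01621.

CARMON, Y., JAMBULAPATI, A., JIANG, Q., JIN, Y., LEE, Y. T., SIDFORD, A. and TIAN, K. (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.

ECKSTEIN, J. (1993). Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Mathematics of Operations Research* **18** 202–226.

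FERRIS, M. C. and MUNSON, T. S. (2002). Interior-point methods for massive support vector machines. *SIAM Journal on Optimization* **13** 783–804.

FUNG, G. and MANGASARIAN, O. L. (2001). Proximal support vector machine classifiers. In *Proceedings of the 7th ACM Conference on Knowledge Discovery and Data Mining*.

KARIMIREDDY, S. P., STICH, S. U. and JAGGI, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

KARMARKAR, I., O'CARROLL, L. and SIDFORD, A. (2026). Fast, parallel, query-efficient binary classification. arXiv:2607.04062.

LEE, Y., LIN, Y. and WAHBA, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *Journal of the American Statistical Association* **99** 67–81.

LIN, T., MA, S., YE, Y. and ZHANG, S. (2021). An ADMM-based interior-point method for large-scale linear programming. *Optimization Methods and Software* **36** 389–424.

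MANGASARIAN, O. L. (2002). A finite Newton method for classification. *Optimization Methods and Software* **17** 913–929.

MONTEIRO, R. D. C. and SVAITER, B. F. (2010). On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization* **20** 2755–2787.

NESTEROV, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

NESTEROV, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* **103** 127–152.

PÉREZ-CRUZ, F., BOUSOÑO-CALZÓN, C. and ARTÉS-RODRÍGUEZ, A. (2005). Convergence of the IRWLS procedure to the support vector machine solution. *Neural Computation* **17** 7–18.

ROCKAFELLAR, R. T. (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* **1** 97–116.

SUYKENS, J. A. K. and VANDEWALLE, J. (1999). Least squares support vector machine classifiers. *Neural Processing Letters* **9** 293–300.

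TANG, Y. and ZHANG, H. H. (2004). Multiclass proximal support vector machines. Institute of Statistics Mimeo Series No. 2573, North Carolina State University.

WRIGHT, S. J. (1997). *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia.
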